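# AVERAGED CONVEX SUBCONES OF THE CONTINGENT CONE AND THE ALMOST EVERYWHERE CHAIN RULE IN SEPARABLE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. For a Lipschitz function $f$, the Clarke and Michel–Penot subgradients $p$ can violate the identity $(f\circ\gamma)'=\langle p,\gamma'\rangle$ at every point of a straight line $\gamma$. We show that this defect can be removed without losing the sum rule. By averaging over scales, we construct for each function on a separable Banach space a convex cone lying between the prototangent and contingent cones of its epigraph. For every function and every curve, the resulting subgradients satisfy the identity at almost every point where both derivatives exist. For locally Lipschitz functions they exist, and obey Fermat's rule and the sum rule, at every point. For other functions the sum rule holds under the qualification, compactness and properness hypotheses used for the prototangent cone. In locally Lipschitz programs with inequality constraints, a multiplier rule holds for almost every right-hand side. Some exception is unavoidable: no Borel measurable convex subdifferential for Lipschitz functions on the plane has the sum rule, the chain rule along lines, and the Fritz John rule at every point.

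**1. Introduction.** Convex tangent cones are the source of most convex-valued subdifferentials in nonsmooth analysis. Ward [23] studied those lying between the Clarke cone and the contingent cone, and asked how much accuracy they can gain while keeping a calculus. We recall the cones involved. Throughout, $E$, $E_1$ and $X$ are real *separable* Banach spaces.

DEFINITION 1.1. Let $C\subset E$ and $x\in\operatorname{cl}C$.

(a) The *contingent cone* $K_C(x)$ consists of the $y$ with $\liminf_{t\downarrow0}t^{-1}\operatorname{dist}(x+ty,C)=0$. The *Ursescu cone* $k_C(x)$ consists of those for which the limit is $0$.

(b) The recession cone of the latter, used by Frankowska [14], is
$$k^\infty_C(x):=\{y\mid k_C(x)+y\subset k_C(x)\}.$$

(c) The *Clarke cone* $T_C(x)$ consists of the $y$ such that $t_n^{-1}\operatorname{dist}(x_n+t_ny,C)\to0$ whenever $t_n\downarrow0$ and $x_n\to x$ in $C$. Penot's *prototangent cone* $P_C(x)$ [20] is obtained by testing only those sequences for which $t_n^{-1}(x_n-x)$ converges.

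One has $T\subset P\subset k^\infty\subset k\subset K$, and the first three cones are convex. If $f:E\to\overline{\mathbb R}$ is finite at $x$, write $A_f(x)$ for the cone $A$ of $\operatorname{epi}f$ at $(x,f(x))$, and put
$$f^A(x;y):=\inf\{r\mid (y,r)\in A_f(x)\},\qquad \partial^Af(x):=\{p\in E'\mid p\le f^A(x;\cdot)\}.\tag{1.1}$$
For Lipschitz $f$, the sets $\partial^Tf$ and $\partial^Pf$ are the subdifferentials of Clarke [10] and of Michel and Penot [18].

Ward proved that no convex cone between $T$ and $K$ is isotone with respect to inclusion [23, Theorem 1.2]. His obstruction, two crossing lines, is confined to one point. For $T$ and $P$, however, isotonicity can fail along a whole line, and this has a serious consequence.

EXAMPLE 1.2. Let $D\subset\mathbb R^2$ consist of the horizontal axis and the points $(i2^{-n},2^{-n})$, $i\in\mathbb Z$, $n\ge1$. Let $f:=\operatorname{dist}(\cdot,D)$, and let $x$ lie on the axis. With $t_n=2^{-n}$, choose $x_n$ in the $n$th row so that $t_n^{-1}(x_n-x)$ is bounded, and pass to a convergent subsequence. Since $f(x_n)=0$ and $f(x_n\pm t_ne_1/4)=t_n/4$, we have $\pm e_1\notin P_D(x)$ and $f^P(x;\pm e_1)=1$. Thus at every point of a line on which $f$ is constant, $\partial^Pf$ and $\partial^Tf$ contain elements with slope $1$ along that line.

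What fails here is the *chain rule along curves*:
$$(f\circ\gamma)'(\tau)=\langle p,\gamma'(\tau)\rangle\quad\text{for all }p\in\partial f(\gamma(\tau)),\text{ for almost every }\tau.\tag{1.2}$$
This identity recovers a function from its subgradients, and it makes subgradient trajectories descend. It is usually obtained by restricting the class of functions; see Valadier [22], Borwein and Moors [6], and, for stratifiable functions, [4, 12]. For Clarke's subdifferential it fails generically [8]. Bolte and Pauwels [5] showed that in $\mathbb R^n$ no locally bounded, nonempty-valued field with closed graph satisfies (1.2) unless $\partial^Tf$ does. Ward's setting does not require a closed graph, and so it leaves room for the following question.

(Q) Is there a convex cone between $T_f$ and $K_f$ which has the sum rule at every point and satisfies (1.2) for every function?

We answer (Q) affirmatively, with a cone $L_f(x)$ lying between $P_f(x)$ and $K_f(x)$. For Lipschitz $f$ its directional derivative is
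$$f^L(x;y)=\sup_{z\in E}\ \limsup_{\varepsilon\downarrow0}\ \frac1{|\ln\varepsilon|}\int_\varepsilon^1\frac{f(x+tz+ty)-f(x+tz)}{t}\,\frac{dt}{t}.\tag{1.3}$$
For arbitrary $f$ and $\gamma$, the identity in (1.2) holds for $\partial^L$ at almost every point where $\gamma$ and $f\circ\gamma$ are differentiable (Theorem 4.1). The formula for $f_1+f_2\circ F$ holds for locally Lipschitz $f_1,f_2$ and smooth $F$. It holds more generally under the hypotheses of [23, Theorem 5.1], with $F$ continuously Fréchet differentiable (Theorem 5.1).

We also identify what must be given up. No Borel measurable convex subdifferential has the sum rule, (1.2), and the Fritz John rule at every point, although any two of the three are compatible (Theorem 6.3). In particular, every measurable answer to (Q) must sometimes leave the Ursescu cone.

The closest earlier results are the chain rules of Ambrosio and Dal Maso [2], Alberti and Marchese [1], and especially Maleva and Preiss [17]. These differentiate a Lipschitz function along a subspace which contains the relevant tangents almost everywhere; in [17] the subspace depends only on the function and the point. Our contribution is to combine such a chain rule with a convex subdifferential calculus valid at every point, and to allow non-Lipschitz functions.

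Lemma 3.1 adapts a porosity argument familiar from [16, 17]. Logarithmic averaging over scales is borrowed from fractal geometry [3], where Mörters and Preiss [19] found that it produces an almost everywhere shift invariance.

The paper is arranged as follows. We define $L$ in §2. In §3 we prove that $k^\infty$ is isotone outside a negligible set, and we establish a law of large numbers over scales. These two facts give the chain rule in §4. Section 5 contains the pointwise calculus, and §6 the optimality conditions and the impossibility theorem.

We use the sum norm on products and the convention $\infty-\infty=\infty$. The polar of a cone $C$ is $C^0$. A function is *proper* if it is somewhere finite and nowhere $-\infty$. We write $\Delta_tf(x;z):=t^{-1}(f(x+tz)-f(x))$, so that
$$f^K(x;z)=\liminf_{t\downarrow0,\ z'\to z}\Delta_tf(x;z').\tag{1.4}$$

**2. An averaged convex tangent cone.** For a bounded Borel function $\alpha$ on $(0,\infty)$ and $0<\varepsilon<1$, put
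$$m_\varepsilon(\alpha):=\frac1{|\ln\varepsilon|}\int_\varepsilon^1\alpha(t)\frac{dt}t,\qquad M(\alpha):=\limsup_{\varepsilon\downarrow0}m_\varepsilon(\alpha).$$
We say that $\alpha$ has *mean zero* if $m_\varepsilon(\alpha)\to0$. The functional $M$ is sublinear, is unchanged when $\alpha(t)$ is replaced by $\alpha(\lambda t)$ with $\lambda>0$, and satisfies
$$\liminf_{t\downarrow0}\alpha(t)\le M(\alpha)\le\limsup_{t\downarrow0}\alpha(t).$$
Only small $t$ matter, so a function which is defined and bounded for small $t$ will be extended by zero without comment.

DEFINITION 2.1. Let $f:E\to\overline{\mathbb R}$ be finite at $x$. A bounded Borel function $\alpha$ is a *track* of $f$ at $x$ over $z\in E$ if
$$t^{-1}\operatorname{dist}\big((x+tz,\ f(x)+t\alpha(t)),\ \operatorname{epi}f\big)\to0\quad\text{as }t\downarrow0.$$
The *averaged cone* $L_f(x)$ consists of the $(y,r)\in E\times\mathbb R$ with the following property: for every $z$ and every track $\alpha$ over $z$, there is a track $\beta$ over $z+y$ with $M(\beta-\alpha)\le r$. We define $f^L$ and $\partial^Lf$ by (1.1).

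Allowing only constant tracks would give $k_f^\infty(x)$. Because the last coordinate is treated differently from the others, $L$ is attached to functions and not to arbitrary subsets of $E\times\mathbb R$. We do not claim that $L_f(x)$ is always closed.

PROPOSITION 2.2. *The set $L_f(x)$ is a convex cone, and $P_f(x)\subset L_f(x)\subset K_f(x)$.*

PROOF. Applying the definition twice and using the subadditivity of $M$ shows that $L_f(x)$ is closed under addition.

If $\alpha$ is a track over $z$ and $\lambda>0$, then $\alpha^\lambda(t):=\lambda\alpha(\lambda t)$ is a track over $\lambda z$. Given $(y,r)\in L_f(x)$, choose a track $\beta$ over $z/\lambda+y$ with $M(\beta-\alpha^{1/\lambda})\le r$. Then $\beta^\lambda$ is a track over $z+\lambda y$, and $M(\beta^\lambda-\alpha)\le\lambda r$. Hence $L_f(x)$ is a cone.

Let $(y,r)\in P_f(x)$, and let $\alpha$ be a track over $z$. Every sequence $t_n\downarrow0$ has a subsequence on which $\alpha(t_n)$ converges, say to $a$. Along it there are points of $\operatorname{epi}f$ of the form $(x,f(x))+t_n(z,a)+o(t_n)$. By the definition of $P$, there are also points of the form $(x,f(x))+t_n(z+y,a+r)+o(t_n)$. Therefore $\alpha+r$ is a track over $z+y$, and $(y,r)\in L_f(x)$.

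Finally, let $(y,r)\in L_f(x)$. Since $0$ is a track over $0$, there is a track $\beta$ over $y$ with $b:=\liminf_{t\downarrow0}\beta(t)\le M(\beta)\le r$. Then $(y,b)\in K_f(x)$, and hence $(y,r)\in K_f(x)$. □

It follows that
$$\partial^Kf(x)\subset\partial^Lf(x)\subset\partial^Pf(x)\subset\partial^Tf(x).$$
In particular, Fermat's rule holds: $0\in\partial^Lf(x)$ at every local minimizer. Moreover, $\partial^L$ is the usual subdifferential for convex functions and the derivative for Hadamard differentiable ones, since $P_f(x)=K_f(x)$ in those cases.

PROPOSITION 2.3. (a) *If $f$ is Lipschitz near $x$ with constant $\ell$, then*
$$f^L(x;y)=\sup_zM\big(\Delta_tf(x;z+y)-\Delta_tf(x;z)\big).\tag{2.1}$$
*Thus $|f^L(x;y)|\le\ell\|y\|$, and $\partial^Lf(x)$ is nonempty, convex and weak-star compact.*

(b) *If $i_C$ is the indicator function of $C$ and $x\in C$, then $L_{i_C}(x)=k^\infty_C(x)\times\mathbb R_+$ and $\partial^Li_C(x)=k_C^\infty(x)^0$.*

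PROOF. (a) Here $\alpha$ is a track over $z$ exactly when $\Delta_tf(x;z)\le\alpha(t)+o(1)$. If $r$ is at least the right side of (2.1), the choice $\beta=\Delta_tf(x;z+y)$ shows that $(y,r)\in L_f(x)$. The choice $\alpha=\Delta_tf(x;z)$ gives the converse. The last assertion follows from the Hahn–Banach theorem.

(b) Here $\alpha$ is a track over $z$ exactly when $z\in k_C(x)$ and $\liminf_{t\downarrow0}\alpha(t)\ge0$. Take $\beta=\alpha$ for one inclusion and $\alpha=0$ for the other. □

**3. Tangent cone inclusions outside negligible sets.** We first show that Ward's obstruction to isotonicity affects $k^\infty$ only at exceptional points.

LEMMA 3.1. *For each nonempty $D\subset X$ there is a countable family $\mathcal S$ of closed subsets of $X$ with the following property. If $x\in\operatorname{cl}D$, and $y\in k_S(x)$ for every $S\in\mathcal S$ containing $x$, then $y\in k^\infty_D(x)$.*

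PROOF. Let $\mathcal S$ consist of the sets
$$S(w,q,n):=\{u\in X\mid \operatorname{dist}(u+tw,D)\le qt\text{ for }0<t<1/n\},$$
where $w$ runs through a countable dense set, $q>0$ is rational, and $n\ge1$.

Let $x,y$ be as stated and let $z\in k_D(x)$. Given $q$, choose $w$ with $\|w-z\|<q$. Then $x\in S(w,q,n)$ for some $n$, so this set contains points $x_t=x+ty+o(t)$. Consequently
$$\operatorname{dist}(x+t(y+z),D)\le\operatorname{dist}(x_t+tw,D)+qt+o(t)\le2qt+o(t).$$
Since $q$ is arbitrary, $y+z\in k_D(x)$. □

A set $Z\subset C$ is *porous in $C$* at $x\in Z$ if there are $c>0$ and $x_n\to x$ in $C\setminus\{x\}$ with $\operatorname{dist}(x_n,Z)\ge c\|x_n-x\|$. A countable union of sets, each porous in $C$ at all of its points, is *$\sigma$-porous in $C$*.

THEOREM 3.2. *Let $D\subset X$ be nonempty.*

(a) *If $C\subset D$, then $k_C^\infty(x)\subset k_C(x)\subset k_D^\infty(x)$ for all $x\in C$ outside a set which is $\sigma$-porous in $C$.*

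(b) *If $\Gamma:\mathbb R^d\to X$ is Lipschitz, then $\Gamma'(\tau)\mathbb R^d\subset k_D^\infty(\Gamma(\tau))$ for almost every $\tau$ such that $\Gamma(\tau)\in\operatorname{cl}D$ and $\Gamma'(\tau)$ exists.*

PROOF. (a) For each $S\in\mathcal S$, discard the points of $S\cap C$ at which $S\cap C$ is porous in $C$. The discarded set is $\sigma$-porous in $C$. At a remaining point $x$, we have $k_C(x)\subset k_S(x)$ whenever $x\in S\in\mathcal S$. Apply Lemma 3.1.

(b) For each $S\in\mathcal S$, discard the points of the closed set $\Gamma^{-1}(S)$ which are not Lebesgue density points of it. If $\tau$ remains and $\Gamma(\tau)\in S$, then $\operatorname{dist}(\tau+th,\Gamma^{-1}(S))=o(t)$ for all $h$. Hence $\Gamma'(\tau)h\in k_S(\Gamma(\tau))$, and Lemma 3.1 applies again. □

Theorem 3.2 handles constant tracks. For tracks that vary with the scale we need a law of large numbers. Its proof is the classical second moment argument for almost orthogonal functions.

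LEMMA 3.3. *Let $u_t(\tau)$ be a real Borel function of $(t,\tau)\in(0,\infty)\times\mathbb R^d$. Suppose that, for some $B$,*
$$|u_t(\tau)|\le B,\qquad |u_t(\tau)-u_t(\tau')|\le B|\tau-\tau'|/t.$$
*Then for almost every $\tau$, the function $t\mapsto u_t(\tau+th)-u_t(\tau)$ has mean zero for all $h\in\mathbb R^d$.*

PROOF. The function is $B$-Lipschitz in $h$, so it suffices to treat each $h$ in a countable dense set. Fix $h$ and put $e_t(\tau):=u_t(\tau+th)-u_t(\tau)$. Let $\chi\ge0$ be Lipschitz with compact support. For $0<s\le t\le1$, a change of variable gives
$$\int\chi e_te_s\,d\tau=\int\big[(\chi e_t)(\tau-sh)-(\chi e_t)(\tau)\big]u_s(\tau)\,d\tau.$$
The function $\chi e_t$ has Lipschitz constant $O(1/t)$ and is supported in a fixed compact set. The right side is therefore at most $cs/t$ in absolute value, with $c$ independent of $s$ and $t$. Hence
$$\int\chi(\tau)\,m_\varepsilon(e_\cdot(\tau))^2\,d\tau\le\frac{2c}{|\ln\varepsilon|^2}\int_\varepsilon^1\!\int_\varepsilon^t\frac st\,\frac{ds}s\,\frac{dt}t\le\frac{2c}{|\ln\varepsilon|}.$$

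These bounds are summable along $\varepsilon_n:=\exp(-n^2)$. Thus $m_{\varepsilon_n}(e_\cdot(\tau))\to0$ almost everywhere on $\{\chi>0\}$. For $\varepsilon_{n+1}\le\varepsilon\le\varepsilon_n$,
$$|m_\varepsilon(e_\cdot(\tau))|\le|m_{\varepsilon_n}(e_\cdot(\tau))|+2B(2n+1)/n^2.$$
Countably many choices of $\chi$ complete the proof. □

**4. The chain rule along curves and surfaces.** We allow the parameter to range over any set $J\subset\mathbb R^d$. A mapping $\Gamma:J\to X$ is *differentiable* at $\tau\in J$ if there is a linear map $\Gamma'(\tau)$ with
$$\Gamma(\sigma)=\Gamma(\tau)+\Gamma'(\tau)(\sigma-\tau)+o(|\sigma-\tau|)\quad\text{for }\sigma\in J.$$
The derivative is unique at density points of $\operatorname{cl}J$, and so at almost every point of $J$ where it exists.

THEOREM 4.1. *Let $f:E\to\overline{\mathbb R}$ be any function, and let $\gamma:J\to E$ be any mapping with $f\circ\gamma$ finite. For almost every $\tau\in J$ at which $\gamma$ and $f\circ\gamma$ are differentiable,*
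$$\big(\gamma'(\tau)h,\ (f\circ\gamma)'(\tau)h\big)\in L_f(\gamma(\tau))\cap k_f^\infty(\gamma(\tau))\quad\text{for all }h\in\mathbb R^d.\tag{4.1}$$
*At these points, every $p$ in $\partial^Lf(\gamma(\tau))$ or in $\partial^{k^\infty}f(\gamma(\tau))$ satisfies*
$$(f\circ\gamma)'(\tau)=p\circ\gamma'(\tau).\tag{4.2}$$

PROOF. Equation (4.2) follows by applying (4.1) to $h$ and $-h$. To prove (4.1), put $X:=E\times\mathbb R$ and $\Gamma:=(\gamma,f\circ\gamma)$.

*Step 1: Reduction to a Lipschitz mapping.* Every point of differentiability of $\Gamma$ belongs to one of the sets
$$\{\tau\in J\mid\|\Gamma(\sigma)-\Gamma(\tau)\|\le n|\sigma-\tau|\text{ whenever }\sigma\in J,\ |\sigma-\tau|<1/n\}.$$
Cut the $n$th set into countably many pieces of diameter less than $1/n$. It suffices to treat one piece $J_0$.

The restriction of $\Gamma$ to $J_0$ is Lipschitz. A Lipschitz mapping from a subset of $\mathbb R^d$ to a Banach space has a Lipschitz extension to $\mathbb R^d$ [15]. Almost every $\tau\in J_0$ is a density point of $\operatorname{cl}J_0$, and there $\operatorname{dist}(\sigma,J_0)=o(|\sigma-\tau|)$. If $\Gamma$ is differentiable at such a point, the extension is therefore differentiable there, with the same derivative.

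From now on $\Gamma$ denotes the extension. The assertion about $k_f^\infty$ is Theorem 3.2(b) with $D=\operatorname{epi}f$.

*Step 2: Choice of the exceptional set.* For $\xi\in X$, $z\in E$, $t>0$ and integers $B,j\ge1$, define
$$U_t^{z,B,j}(\xi):=\min\Big\{B,\ \inf\big\{\max(a,-B)+j\|w-z\|\ \big|\ \xi+t(w,a)\in\operatorname{epi}f\big\}\Big\}.$$
Write $(w,a)=(e-\xi)/t$ with $e\in\operatorname{epi}f$. This shows that $U$ is upper semicontinuous in $(t,\xi)$, is $(j/t)$-Lipschitz in $\xi$, and is $j$-Lipschitz in $z$. Its values lie in $[-B,B]$.

Apply Lemma 3.3 to $U_t^{z,B,j}(\Gamma(\tau))$ for all $B,j$ and all $z$ in a countable dense set. By the Lipschitz dependence on $z$, its conclusion holds for all $z,B,j$ outside one null set.

Fix a point $\tau\in J_0$ of differentiability outside this null set and those of Step 1, and fix $h$. Put
$$x:=\gamma(\tau),\qquad \xi:=(x,f(x)),\qquad (y,r):=\Gamma'(\tau)h.$$
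Then $(y,r)\in k_f^\infty(x)$. Since $\Gamma(\tau+th)=\xi+t(y,r)+o(t)$, we also know that
$$t\mapsto U^{z,B,j}_t(\xi+t(y,r))-U_t^{z,B,j}(\xi)\quad\text{has mean zero, for all }z,B,j.\tag{4.3}$$

*Step 3: Approximate tracks.* Write
$$\delta_t(w,a):=t^{-1}\operatorname{dist}(\xi+t(w,a),\operatorname{epi}f).$$
This is nonincreasing in $a$. Let $\alpha$ be a track over $z$, and choose an integer $B\ge1$ with $|\alpha|\le B$. Abbreviate $U^{z,B,j}$ to $U^j$, let $g_j$ be the function in (4.3), and put
$$\beta_j(t):=r+U_t^j(\xi+t(y,r)).$$
Since $\max(a,-B)\le\alpha(t)+|a-\alpha(t)|$, we have $U^j_t(\xi)\le\alpha(t)+j\delta_t(z,\alpha(t))$. Therefore
$$\beta_j(t)-\alpha(t)\le r+g_j(t)+j\delta_t(z,\alpha(t)).\tag{4.4}$$

We claim that
$$\delta_t(z+y,\beta_j(t))\le\max\{2B/j,\ \delta_t(z+y,B+r)\}.\tag{4.5}$$
Let $U:=\beta_j(t)-r$. If $U=B$, the claim is immediate. If $U<B$, then for each $\eta>0$ there is $(w,a)$ with
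$$\xi+t(y+w,r+a)\in\operatorname{epi}f,\qquad\max(a,-B)+j\|w-z\|<U+\eta.$$
Thus $a<U+\eta$ and $\|w-z\|<(2B+\eta)/j$. The first inequality gives $\xi+t(y+w,\beta_j(t)+\eta)\in\operatorname{epi}f$. Letting $\eta\downarrow0$ proves (4.5).

Now $\delta_t(z,B)\le\delta_t(z,\alpha(t))\to0$, so $(z,B)\in k_f(x)$. Since $(y,r)\in k_f^\infty(x)$, it follows that
$$\delta_t(z+y,B+r)\to0.\tag{4.6}$$

*Step 4: Joining the approximate tracks.* Choose $1>t_1>t_2>\cdots\to0$ so that
$$j\delta_t(z,\alpha(t))\le1/j\quad\text{and}\quad|m_t(g_j)|\le2^{-j}\qquad\text{for }t\le t_j.$$
Define $\beta:=\beta_j$ and $g:=g_j$ on $(t_{j+1},t_j]$. Both functions are bounded and Borel. By (4.5) and (4.6), $\beta$ is a track over $z+y$. By (4.4), $\beta-\alpha\le r+g+o(1)$.

It remains to show that $g$ has mean zero. If $\varepsilon<t_j$ and $s:=\max(\varepsilon,t_{j+1})$, then
$$\Big|\int_s^{t_j}g_j\,\frac{dt}t\Big|\le|\ln s|\,|m_s(g_j)|+|\ln t_j|\,|m_{t_j}(g_j)|\le2^{1-j}|\ln s|.$$
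Summing over $j$ gives
$$|m_\varepsilon(g)|\le\sum_{j\ge1}2^{1-j}\min\Big\{1,\frac{|\ln t_{j+1}|}{|\ln\varepsilon|}\Big\},$$
which tends to $0$ by dominated convergence. Hence $M(\beta-\alpha)\le r$, and $(y,r)\in L_f(x)$. □

For a general function $\partial^Lf$ may be empty, and the content of the theorem is then (4.1). For Lipschitz functions, subgradients exist at every point.

COROLLARY 4.2. (a) *Let $f:E\to\mathbb R$ be locally Lipschitz. Let $\gamma:[0,1]\to E$ be absolutely continuous and almost everywhere differentiable. For every choice of $p(\tau)\in\partial^Lf(\gamma(\tau))$,*
$$f(\gamma(1))-f(\gamma(0))=\int_0^1\langle p(\tau),\gamma'(\tau)\rangle\,d\tau.$$

(b) *Let $f:\mathbb R^n\to\mathbb R$ be Lipschitz and let $\Sigma\subset\mathbb R^n$ be a $C^1$ submanifold. At almost every $x\in\Sigma$, every element of $\partial^Lf(x)$ projects onto the tangent space as the gradient of $f|_\Sigma$.*

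(c) *Let $f$ be as in* (b), *let $\Omega\subset\mathbb R^d$ be open, and let $u\in W^{1,1}_{\rm loc}(\Omega;\mathbb R^n)$. Then almost everywhere $\nabla(f\circ u)=p\circ\nabla u$ for all $p\in\partial^Lf(u)$.*

PROOF. In (a), $f\circ\gamma$ is absolutely continuous, and we integrate (4.2). In (b), apply Theorem 4.1 and Rademacher's theorem in charts. In (c), $\Omega$ is covered up to a null set by countably many measurable sets on which $u$ is Lipschitz. On each of them, the relative derivatives of $u$ and $f\circ u$ exist and agree with the weak derivatives almost everywhere [13, Chapter 6]. Apply Theorem 4.1 on each set. □

Part (b) is an almost everywhere form of the projection formula of [4], with no stratification hypothesis. Subgradients can also be approached by a procedure which is linear in $f$.

COROLLARY 4.3. *Let $f:\mathbb R^n\to\mathbb R$ be Lipschitz, let $\rho_t=t^{-n}\rho(\cdot/t)$ be a standard mollifier, and put*
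$$G_\varepsilon(x):=\frac1{|\ln\varepsilon|}\int_\varepsilon^1\nabla(f*\rho_t)(x)\,\frac{dt}t.$$
*For every $x$, all cluster points of $G_\varepsilon(x)$ as $\varepsilon\downarrow0$ lie in $\partial^Lf(x)$. Hence $\langle G_\varepsilon\circ\gamma,\gamma'\rangle\to(f\circ\gamma)'$ almost everywhere along every absolutely continuous curve $\gamma$.*

PROOF. The functions $\psi_\varepsilon(z):=m_\varepsilon(\Delta_tf(x;z))$ are equi-Lipschitz and vanish at $0$, and $G_\varepsilon(x)=\int\nabla\psi_\varepsilon(z)\rho(-z)\,dz$. Every sequence $\varepsilon\downarrow0$ has a subsequence along which $\psi_\varepsilon$ converges locally uniformly to some $\psi$. The gradients then converge weak-star in $L^\infty$.

By (2.1), $\psi(z+y)-\psi(z)\le f^L(x;y)$ for all $y,z$. Thus $\nabla\psi$ lies almost everywhere in the compact convex set $\partial^Lf(x)$, and so does its average. The last assertion follows from (4.2). □

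REMARK 4.4. Separability cannot be omitted. On $\mathbb R\times\ell_2([0,1])$, the Lipschitz function $f(\tau,w):=\sup_s(w_s-|\tau-s|)^+$ vanishes on the first axis. At $x=(s,0)$ with $s\in[0,1]$, take $y=(1,0)$ and $z=(-1,e_s)$ in (1.3). This gives $f^L(x;y)\ge1$ for every such $s$.

**5. Calculus for directional derivatives and subgradients.** We now turn to rules which hold at a prescribed point.

Following [23], call a set $D$ *epi-Lipschitz-like* at $w_0\in D$ if it is closed near $w_0$ and $(D\cap V)+t\Omega\subset D$ for all small $t>0$. Here $V$ is a neighborhood of $w_0$, and $\Omega$ is a nonempty convex set with weak-star locally compact polar. Products preserve this property. A function is *Lipschitz-like* at $x$ if its epigraph has the property at $(x,f(x))$. In finite dimensions, every lower semicontinuous function is Lipschitz-like wherever it is finite.

We use the inversion theorem of Borwein and Strojwas [7] (see [23, Theorem 3.4]) in the following form. Suppose that $D$ is epi-Lipschitz-like at $w_0$, that $G$ is continuously Fréchet differentiable near $w_0$ with values in $E_1$, that $G(w_0)=0$, and that $\nabla G(w_0)T_D(w_0)=E_1$. Then for some $\kappa$,
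$$\operatorname{dist}(w,D\cap G^{-1}(0))\le\kappa\|G(w)\|\quad\text{for all }w\in D\text{ near }w_0.\tag{5.1}$$

THEOREM 5.1. *Let $F:E\to E_1$, let $f_1:E\to\overline{\mathbb R}$ be finite at $x$, and let $f_2:E_1\to\overline{\mathbb R}$ be finite at $F(x)$. Suppose that $f_1^K(x;\cdot)$ and $(f_2\circ F)^K(x;\cdot)$ are proper, and that one of the following conditions holds.*

(i) *$F$ is Hadamard differentiable at $x$, and $f_2$ is Lipschitz near $F(x)$.*

(ii) *$F$ is continuously Fréchet differentiable near $x$, the functions $f_1,f_2$ are Lipschitz-like at $x,F(x)$ respectively, and*
$$\nabla F(x)\operatorname{dom}f_1^T(x;\cdot)-\operatorname{dom}f_2^T(F(x);\cdot)=E_1.\tag{5.2}$$

*Then for all $y\in E$,*
$$(f_1+f_2\circ F)^L(x;y)\le f_1^L(x;y)+f_2^L(F(x);\nabla F(x)y).\tag{5.3}$$
*Moreover,*
$$\partial^L(f_1+f_2\circ F)(x)\subset\partial^Lf_1(x)+\nabla F(x)^*\partial^Lf_2(F(x)).\tag{5.4}$$

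PROOF. Put $f:=f_1+f_2\circ F$ and $\Lambda:=\nabla F(x)$. In either case there is a constant $\kappa$ with
$$\operatorname{dist}((u,a+b),\operatorname{epi}f)\le\kappa\|F(u)-w\|\tag{5.5}$$
for all $(u,a)\in\operatorname{epi}f_1$ near $(x,f_1(x))$ and all $(w,b)\in\operatorname{epi}f_2$ near $(F(x),f_2(F(x)))$. In case (i), take a Lipschitz constant of $f_2$. In case (ii), apply (5.1) to $D=\operatorname{epi}f_1\times\operatorname{epi}f_2$ and $G(u,a,w,b)=F(u)-w$.

Let $(y,r_1)\in L_{f_1}(x)$ and $(\Lambda y,r_2)\in L_{f_2}(F(x))$. Let $\alpha$ be a track of $f$ over $z$. We first split $\alpha$ into two tracks.

Fix a dense sequence in $\operatorname{epi}f$. For each $t$, take the first term whose distance from $(x+tz,f(x)+t\alpha(t))$ exceeds the infimum by less than $t^2$. Write its first component as $x+tz_t$. Then $z_t\to z$, and the functions
$$\alpha_1(t):=\Delta_tf_1(x;z_t),\qquad\alpha_2(t):=\Delta_t(f_2\circ F)(x;z_t)$$
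are Borel and satisfy $\alpha_1+\alpha_2\le\alpha+o(1)$. By properness and (1.4), both are bounded below for small $t$. Hence both are bounded for small $t$. Since $F(x+tz_t)=F(x)+t\Lambda z+o(t)$, they are tracks of $f_1$ over $z$ and of $f_2$ over $\Lambda z$, respectively.

Choose tracks $\beta_1$ of $f_1$ over $z+y$ and $\beta_2$ of $f_2$ over $\Lambda(z+y)$ with $M(\beta_i-\alpha_i)\le r_i$. There are points
$$(u_t,a_t)=(x+t(z+y),\ f_1(x)+t\beta_1(t))+o(t)\in\operatorname{epi}f_1,$$
$$(w_t,b_t)=(F(x)+t\Lambda(z+y),\ f_2(F(x))+t\beta_2(t))+o(t)\in\operatorname{epi}f_2.$$
Because $F(u_t)-w_t=o(t)$, (5.5) shows that $\beta_1+\beta_2$ is a track of $f$ over $z+y$. Also
$$M(\beta_1+\beta_2-\alpha)\le r_1+r_2+M(\alpha_1+\alpha_2-\alpha)\le r_1+r_2.$$
Thus $(y,r_1+r_2)\in L_f(x)$, which proves (5.3).

Now let $p\in\partial^Lf(x)$, and define on $E_1$
$$q(v):=\inf\{r_1+r_2-\langle p,y\rangle\mid(y,r_1)\in L_{f_1}(x),\ (w,r_2)\in L_{f_2}(F(x)),\ w-\Lambda y=v\}.$$
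This function is convex and positively homogeneous, and $q(0)=0$ by what was just proved.

Condition (5.2) holds in both cases. It says that $(y,r_1,w,r_2)\mapsto w-\Lambda y$ maps the closed convex cone $T_{f_1}(x)\times T_{f_2}(F(x))$ onto $E_1$. By the Robinson–Ursescu open mapping theorem [21], each $v$ has a preimage in that cone of norm at most a fixed multiple of $\|v\|$. Since $T\subset L$, the function $q$ is bounded above near $0$. It is therefore finite and continuous.

Choose $p_2\in E_1'$ with $p_2\le q$. Taking $(y,r_1)=0$ gives $p_2\in\partial^Lf_2(F(x))$. Taking $(w,r_2)=0$ gives $p-\Lambda^*p_2\in\partial^Lf_1(x)$. □

PROPOSITION 5.2. *Let $f,f_1,\dots,f_n$ be Lipschitz near $x$.*

(a) *$\partial^L(f_1+f_2)(x)\subset\partial^Lf_1(x)+\partial^Lf_2(x)$, and $\partial^L(cf)(x)=c\,\partial^Lf(x)$ for all real $c$.*

(b) *If $H$ is $C^1$ near $a:=(f_1(x),\dots,f_n(x))$, then*
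$$\partial^L\big(H\circ(f_1,\dots,f_n)\big)(x)\subset\sum_i\partial_iH(a)\,\partial^Lf_i(x).$$

(c) *Suppose $f=\int f_\omega\,d\mu(\omega)$ on a ball about $x$, where $\mu$ is a probability measure. Assume that $\omega\mapsto f_\omega(u)$ is integrable for each $u$ in the ball, and that $f_\omega$ is Lipschitz there with an integrable constant. Then $f^L(x;y)\le\int f_\omega^L(x;y)\,d\mu(\omega)$ for all $y$.*

PROOF. The sum rule is a case of Theorem 5.1(i). Formula (2.1) handles $c\ge0$, and replacing $z$ by $z-y$ in it gives $(-f)^L(x;y)=f^L(x;-y)$.

In (b), the difference quotients of the composition and of $\sum_i\partial_iH(a)f_i$ differ by $o(1)$. Apply (2.1) and (a).

In (c), fix $z$ in (2.1), apply Fubini's theorem and Fatou's lemma, and then take the supremum over $z$. The integrand $f^L_\omega(x;y)$ is measurable because $z$ and $\varepsilon$ may be restricted to countable dense sets. □

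**6. Necessary conditions for optimality.** Let $C\subset E$ be any set, let $f$ and $g=(g_1,\dots,g_n)$ be locally Lipschitz on $E$, and consider
$$(\mathrm P_b)\qquad\min\{f(x)\mid x\in C,\ g(x)\le b\}.$$
The next theorem uses the monotonicity of the value function, as in Clarke's proof that almost all such problems are calm [10, §6.4].

THEOREM 6.1. *For almost every $b\in\mathbb R^n$, each local minimizer $x$ of $(\mathrm P_b)$ admits $\lambda\in\mathbb R^n_+$ with $\lambda\cdot(g(x)-b)=0$ and*
$$0\in\partial^Lf(x)+\sum_i\lambda_i\partial^Lg_i(x)+k_C^\infty(x)^0.$$

PROOF. For each $O$ in a countable base of open subsets of $E$, let
$$V_O(b):=\inf\{f(u)\mid u\in C\cap O,\ g(u)\le b\}.$$
A real function on $\mathbb R^n$ which is nonincreasing in each variable is Fréchet differentiable almost everywhere [9]. Hence almost every $b$ is a point of differentiability of all the functions $\arctan V_O$.

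Let $x$ be a local minimizer for such a $b$, and choose $O\ni x$ with $V_O(b)=f(x)$. Then $V_O$ is finite near $b$ and differentiable at $b$. Put $\lambda:=-\nabla V_O(b)\ge0$. Since $V_O$ is constant on the segment from $g(x)$ to $b$, we have $\lambda\cdot(g(x)-b)=0$.

For $u\in C\cap O$,
$$f(u)\ge V_O(b+g(u)-g(x))=f(x)-\lambda\cdot(g(u)-g(x))+o(\|u-x\|).$$
Thus $0\in\partial^K(i_C+f+\lambda\cdot g)(x)$. Apply Propositions 2.2, 2.3(b) and 5.2(a), and Theorem 5.1(i). □

One would like a Fritz John rule for every $b$. We show that no measurable modification of our construction can supply it.

DEFINITION 6.2. Give the Lipschitz functions on $\mathbb R^2$ the topology of locally uniform convergence. A *measurable convex subdifferential* assigns a nonempty compact convex set $\partial f(x)\subset\mathbb R^2$ to each such $f$ and each $x$, so that $(f,x)\mapsto\max_{p\in\partial f(x)}\langle p,y\rangle$ is Borel for every $y$.

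THEOREM 6.3. *No measurable convex subdifferential has all three of the following properties.*

(S) *$\partial(f+g)(x)\subset\partial f(x)+\partial g(x)$ for all $f,g,x$.*

(C) *The chain rule* (1.2) *holds for every $f$ along every line parallel to a coordinate axis.*

(FJ) *If $x$ is a local minimizer of $g_0$ on $\{u\mid g_i(u)\le g_i(x),\ 1\le i\le n\}$, then $0\in\operatorname{co}\bigcup_{i=0}^n\partial g_i(x)$.*

*Any two are compatible: $\partial^P$ has* (S) *and* (FJ), *$\partial^{k^\infty}$ has* (C) *and* (FJ), *and $\partial^L$ has* (S) *and* (C).

PROOF. For Lipschitz $f$ we have $f^k(x;z)=\limsup_{t\downarrow0}\Delta_tf(x;z)$, and
$$f^{k^\infty}(x;y)=\sup_z\,[f^k(x;z+y)-f^k(x;z)],$$
$$f^P(x;y)=\sup_z\,\limsup_{t\downarrow0}\,[\Delta_tf(x;z+y)-\Delta_tf(x;z)].$$
In these formulas and in (1.3), the variables $z,t,\varepsilon$ in the suprema and upper limits may be taken rational. All three subdifferentials are therefore measurable.

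Property (S) for $\partial^P$ is clear from its formula. Property (S) for $\partial^L$ is Proposition 5.2, and both cases of (C) follow from Theorem 4.1. If the conclusion of (FJ) failed for $A=P$ or $A=k^\infty$, separation would give $y$ with $g_i^k(x;y)\le g_i^A(x;y)<0$ for all $i$. Then $g_i(x+ty)<g_i(x)$ for all $i$ and all small $t>0$, contradicting minimality.

Now suppose that $\partial$ has (S) and (C). We construct a program which violates (FJ).

*Step 1: Random functions vanishing on a line.* Let $\psi:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ on $[3,8]$ and to $0$ outside $(2,9)$. For $n\ge1$, $i,j\in\mathbb Z$ and $s\in\mathbb R$, put
$$r_n:=2^{-n},\qquad j_n(s):=\lfloor s/r_n\rfloor,\qquad\varphi_{n,i,j}(u):=r_n\,\psi(u_1/r_n-i)\,\psi(u_2/r_n-j).$$
Let $\omega=(\omega_{n,i,j})$ be independent uniformly distributed signs. Fix a residue class $N$ of positive integers modulo $4$, and define
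$$F_{\omega,s}:=\sum_{n\in N}\sum_{i\in\mathbb Z}\omega_{n,i,j_n(s)}\,\varphi_{n,i,j_n(s)}.$$
The $n$th inner sum vanishes outside the strip $r_n<u_2-s<9r_n$, and at most seven of its terms are nonzero at any point. These strips are disjoint for $n\in N$. Hence $F_{\omega,s}$ is Lipschitz, with a constant independent of $\omega,s,N$, and it vanishes on the line $u_2=s$. It depends on $(\omega,s)$ in a Borel manner.

By (C), measurability and Fubini's theorem, for almost every $(x,\omega)$,
$$p_1=0\quad\text{for all }p\in\partial F_{\omega,x_2}(x).\tag{6.1}$$

*Step 2: Cancellation.* Obtain $\omega^x$ from $\omega$ by reversing every sign except those with indices $(n,j_n(x_1),j_n(x_2))$. The map $(x,\omega)\mapsto(x,\omega^x)$ preserves measure, so (6.1) holds almost everywhere for $\omega^x$ as well. Furthermore,
$$F_{\omega,x_2}+F_{\omega^x,x_2}=H^N_{x,\omega}:=2\sum_{n\in N}\omega_{n,j_n(x_1),j_n(x_2)}\,\varphi_{n,j_n(x_1),j_n(x_2)}.$$
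By (S), for almost every $(x,\omega)$, all $p\in\partial H^N_{x,\omega}(x)$ have $p_1=0$.

The same construction with columns in place of rows yields the same function $H^N_{x,\omega}$, and gives $p_2=0$. Since $-H^N_{x,\omega}=H^N_{x,-\omega}$, we conclude that for almost every $(x,\omega)$ and all four classes $N$,
$$\partial(\pm H^N_{x,\omega})(x)=\{0\}.\tag{6.2}$$

Call these eight functions $H_1,\dots,H_8$. They vanish at $x$, and they have a Lipschitz constant $\ell>0$ independent of $(x,\omega)$. If $3r_n\le t\le6r_n$ and $n\in N$, then $|H^N_{x,\omega}(x+(t,t))|=2r_n\ge t/3$. Consequently
$$\max_iH_i(x+(t,t+s))\ge t/4\quad\text{if }0<t\le3,\ |s|\le t/(12\ell).\tag{6.3}$$

*Step 3: The program.* Define
$$g_0(u):=-u_1,\qquad g_i(u):=H_i(u)-\frac{u_1}8\quad(1\le i\le8),\qquad g_{9},\,g_{10}:=\pm(u_2-u_1)-\frac{u_1}{12\ell}.$$
Four fixed linear functions occur here. By (C) and Fubini's theorem, the subdifferential of each is its gradient almost everywhere. Choose $(x,\omega)$ so that this holds at $x$ and (6.2) holds. By (S), every $p\in\bigcup_{i=0}^{10}\partial g_i(x)$ satisfies $p_1+p_2<0$. The convex hull of this union therefore does not contain $0$.

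On the other hand, suppose that $u=x+(t,t+s)$ satisfies $g_i(u)\le g_i(x)$ for $1\le i\le10$. The last two constraints give $|s|\le t/(12\ell)$, so $t\ge0$. The first eight give $H_i(u)\le t/8$, which by (6.3) excludes $0<t\le3$. Hence $x$ is an isolated feasible point, and so a local minimizer. This contradicts (FJ). □

REMARK 6.4. (a) The verification of (FJ) used only the inequality $f^k\le f^A$. Thus a measurable convex subdifferential with (S) and (C) cannot come from cones that are always contained in $k_f$. In particular, $L_f(x)\not\subset k_f(x)$ for some Lipschitz $f$ and some $x$.

(b) The theorem shows that $\partial^{k^\infty}$ has no sum rule, even for Lipschitz functions. A direct example is
$$f_\pm(u):=\tfrac12\eta(u)\pm\big(|u_2|-\tfrac12\eta(u)\big)\cos\ln|u_2|,\qquad\eta(u):=\min(|u_1|,|u_2|),$$
with $f_\pm=0$ when $u_2=0$. Here $f_\pm^k(0;z)=|z_2|$, so $f_\pm^{k^\infty}(0;e_1)=0$. But $f_++f_-=\eta$ and $\eta^{k^\infty}(0;e_1)=1$. Formula (5.2) of [23] is therefore not valid as originally printed. We have not consulted the corrigendum [24], and we claim no priority for this observation. By Proposition 2.3(b) and Theorem 5.1, $L$ is an extension of $k^\infty$ from sets to functions for which that formula does hold.

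**7. Conclusions.** In a separable Banach space, convexity and isotonicity of a tangent cone are compatible once a $\sigma$-porous set is ignored. For locally Lipschitz functions, the resulting chain rule along curves is compatible with Fermat's rule and with the sum, product and smooth chain rules at every point. The subdifferential $\partial^L$ has all these properties and is contained in the Michel–Penot subdifferential.

Two properties of Clarke's subdifferential are lost, and neither loss can be avoided. A closed graph is excluded by [5]. For measurable constructions, the Fritz John rule at every point is excluded by Theorem 6.3, although a multiplier rule survives for almost every right-hand side.

REFERENCES

1. G. Alberti and A. Marchese, *On the differentiability of Lipschitz functions with respect to measures in the Euclidean space*, Geom. Funct. Anal. **26** (2016), 1–66.
2. L. Ambrosio and G. Dal Maso, *A general chain rule for distributional derivatives*, Proc. Amer. Math. Soc. **108** (1990), 691–702.
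3. T. Bedford and A. M. Fisher, *Analogues of the Lebesgue density theorem for fractal sets of reals and integers*, Proc. London Math. Soc. **64** (1992), 95–124.
4. J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, *Clarke subgradients of stratifiable functions*, SIAM J. Optim. **18** (2007), 556–572.
5. J. Bolte and E. Pauwels, *Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning*, Math. Program. **188** (2021), 19–51.
6. J. M. Borwein and W. B. Moors, *A chain rule for essentially smooth Lipschitz functions*, SIAM J. Optim. **8** (1998), 300–308.
7. J. M. Borwein and H. M. Strojwas, *The hypertangent cone*, Nonlinear Anal. **13** (1989), 125–144.
8. J. M. Borwein and X. Wang, *Lipschitz functions with maximal Clarke subdifferentials are generic*, Proc. Amer. Math. Soc. **128** (2000), 3221–3229.
9. Y. Chabrillac and J.-P. Crouzeix, *Continuity and differentiability properties of monotone real functions of several real variables*, Math. Programming Stud. **30** (1987), 1–16.
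10. F. H. Clarke, *Optimization and nonsmooth analysis*, Wiley, New York, 1983.
11. G. C. David, S. Eriksson-Bique, and R. Schul, *Coarse and pointwise tangent fields*, arXiv:2508.04653, 2025. (Constructs fields of subspaces containing almost every tangent of every curve in a set; compare Theorem 3.2(b).)
12. D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, *Stochastic subgradient method converges on tame functions*, Found. Comput. Math. **20** (2020), 119–154.
13. L. C. Evans and R. F. Gariepy, *Measure theory and fine properties of functions*, CRC Press, Boca Raton, 1992.
14. H. Frankowska, *Necessary conditions for the Bolza problem*, Math. Oper. Res. **10** (1985), 361–366.
15. W. B. Johnson, J. Lindenstrauss, and G. Schechtman, *Extensions of Lipschitz maps into Banach spaces*, Israel J. Math. **54** (1986), 129–138.
16. J. Lindenstrauss and D. Preiss, *On Fréchet differentiability of Lipschitz maps between Banach spaces*, Ann. of Math. **157** (2003), 257–288.
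17. O. Maleva and D. Preiss, *Directional upper derivatives and the chain rule formula for locally Lipschitz functions on Banach spaces*, Trans. Amer. Math. Soc. **368** (2016), 4685–4730.
18. P. Michel and J.-P. Penot, *Calcul sous-différentiel pour des fonctions lipschitziennes et non lipschitziennes*, C. R. Acad. Sci. Paris **298** (1984), 269–272.
19. P. Mörters and D. Preiss, *Tangent measure distributions of fractal measures*, Math. Ann. **312** (1998), 53–93.
20. J.-P. Penot, *Variations on the theme of nonsmooth analysis: another subdifferential*, Lecture Notes in Econom. and Math. Systems, vol. 255, Springer, Berlin, 1985.
21. S. M. Robinson, *Regularity and stability for convex multivalued functions*, Math. Oper. Res. **1** (1976), 130–143.
22. M. Valadier, *Entraînement unilatéral, lignes de descente, fonctions lipschitziennes non pathologiques*, C. R. Acad. Sci. Paris **308** (1989), 241–244.
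23. D. Ward, *Convex subcones of the contingent cone in nonsmooth calculus and optimization*, Trans. Amer. Math. Soc. **302** (1987), 661–682.
24. D. Ward, *Corrigendum to "Convex subcones of the contingent cone in nonsmooth calculus and optimization"*, Trans. Amer. Math. Soc. **311** (1989), 429–431.
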